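# A Sharp Transition in the Error Floor of Peeling-Based Support Recovery with Sparse-Graph Codes

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In [1], Vem, Janakiraman and Narayanan study the recovery of the support of a $K$-sparse, $N$-dimensional signal with the sparse-graph framework of [2]. They draw the graph from a left and right regular ensemble with $O(K)$ bins and left degree $l$, and they bound the failure probability of the oracle-based peeling decoder by $O(1/K^{l-2})$. We ask how far this bound can be lowered by a better choice of graph when $K=\Theta(N^\delta)$. We also allow stronger bin detectors, which resolve up to $t$ non-zero entries. The decoder of [1] has $t=1$.

For all fixed $l\ge2$ and $t\ge1$ with $(l,t)\ne(2,1)$, and with the number of bins above the density evolution threshold, we show that the answer changes abruptly at

$$\delta_c=\frac{t+1}{lt}.$$

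For $\delta>\delta_c$, there are left and right regular graphs whose failure probability is at most $\exp(-K^{\Omega(1)})$. For $\delta<\delta_c$, peeling fails with probability at least $K^{-O(1)}$ on every graph with $O(K)$ bins and average left degree at most $l$.

The lower bound rests on a new extremal theorem, which is our main technical result. For all $l,s\ge2$ and $\varepsilon>0$, every large $l$-uniform hypergraph with $n$ vertices and $n^{l(1-1/s)+\varepsilon}$ edges has a subhypergraph of bounded size and *minimum* degree at least $s$. The exponent $l(1-1/s)$ is optimal. The corresponding statement for average degree is known. For minimum degree it was, to our knowledge, open even for graphs when $s\geq5$ is odd.

## II. System Model

The decoder observes $\mathbf y=\mathbf A\mathbf x+\mathbf w$. The rows of $\mathbf A$ are grouped into $R$ bins. A bipartite graph with $N$ variable nodes and $R$ check nodes specifies which entries of $\mathbf x$ enter each bin. Throughout,

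$$K=\Theta(N^\delta),\qquad R=(\eta+o(1))K,\qquad s=t+1,\qquad \beta=l\left(1-\frac1s\right),$$

where $0<\delta<1$, $\eta>0$, $l\ge2$ and $t\ge1$ are fixed. We exclude $(l,t)=(2,1)$, so that $\beta>1$ and $\delta_c=1/\beta<1$.

The *$t$-peeling decoder* looks for a bin with between $1$ and $t$ unrecovered non-zero entries. An oracle supplies their positions and values, and the decoder subtracts them from all bins. This is repeated until no such bin remains.

An *$s$-core*, or simply a *core*, is a non-empty set of variable nodes such that each adjacent check node has at least $s$ neighbors in the set. For $s=2$ this is a stopping set. If the support contains a core, no member of that core can be the first to be recovered. Conversely, the entries left after a failure form a core. Hence the decoder fails exactly when the support contains a core.

Let $\mathbb P_F$ be the failure probability when the support is a uniformly random $K$-subset of $[N]$. Let $\mathbb P_F^*$ be its minimum over all graphs with average left degree at most $l$. By averaging, a lower bound on $\mathbb P_F^*$ also holds for any random ensemble of such graphs on its worst support.

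Finally, let $\eta^*$ be the infimum of those $\eta$ for which the map

$$z\mapsto\Pr\left(\mathrm{Poisson}(lz^{l-1}/\eta)\ge t\right) \tag{1}$$

has no fixed point in $(0,1]$. For $t=1$ this is the BP threshold of [1].

## III. Prior Work

This section reviews the bound of [1] and what is known about small cores. In [1], each check node has $r=lN/R=O(N/K)$ neighbors, so the bin detection matrix needs only $r$ columns. The peeling analysis there is summarized by the following statement, which our proofs do not use.

**Theorem 1** ([1] Oracle-based peeling). *For $t=1$, $l\ge3$ and $\eta>\eta^*$, the left and right regular ensemble has failure probability $O(1/K^{l-2})$.*

Bins that resolve $t>1$ entries have been used with the same ensemble in quantitative group testing [3].

To discuss cores, regard the check nodes as vertices and the variable nodes as edges of a hypergraph. An *even cover* is a non-empty set of edges that covers each vertex an even number of times. It is in particular a $2$-core. Lefmann, Pudlák and Savický [4] and Naor and Verstraëte [5] showed that $l/2$ is the critical exponent for forcing even covers of bounded size. Below that density, a conjecture of Feige was recently settled.

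**Theorem 2** ([6], [7] Hypergraph Moore bound). *For $l\ge3$ there are constants $c_l,C_l$ such that, for all integers $n\geq l$ and $1\le\rho\le n$, every $l$-uniform hypergraph with $n$ vertices and at least $c_l\,n(n/\rho)^{l/2-1}$ edges has an even cover of size at most $C_l\,\rho\log n$.*

The search for small subgraphs of minimum degree $s\ge3$ goes back to Erdős, Faudree, Rousseau and Schelp [8]. Janzer, Sudakov and Tomon [9] proved that $n^{2-2/s+\varepsilon}$ edges force a bounded subgraph of *average* degree at least $s$. Kuang and Wang [10] extended this to hypergraphs. Such a subgraph need not stop the decoder, since a graph of average degree close to $2(s-1)$ can have no $s$-core. For minimum degree in graphs, Janzer obtained the exponent $2-2/s$ for even $s$ [11] and for $s=3$ [12]. In those cases he finds regular subgraphs, which we do not claim.

## IV. Proposed Construction

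We keep the bin detection matrix and the tensoring operation of [1], and change only the distribution of the graph. For the construction we assume that $R_0=R/l$ and $r=N/R_0$ are integers.

**Definition 3** (Expurgated regular ensemble). *Divide the check nodes into $l$ layers of $R_0$ nodes, and give each check node $r$ sockets. Independently in each layer, match the $N$ variable nodes to the $N$ sockets uniformly at random. The ensemble $\mathcal G(v_0)$ is this random graph conditioned on having no core of size at most $v_0$.*

Every graph in $\mathcal G(v_0)$ has left degree exactly $l$ and right degree exactly $r$. The number of measurements is therefore unchanged. The usual form of expurgation, which deletes variable nodes as in [4], would destroy right regularity.

## V. Improved Bounds

For $\delta>\delta_c$, define

$$\kappa=\frac{\beta-1/\delta}{\beta-1}\in(0,1).$$

**Theorem 4** (Achievability). *Let $\eta>\eta^*$. For a suitable $v_0$ and all large $K$, the ensemble $\mathcal G(v_0)$ is non-empty. On every fixed support, the $t$-peeling decoder then fails with probability at most*

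- *(a) $O\big(K^{-k(lt-t-1)}\big)$ with $k=\lceil 1/(t+1-lt\delta)\rceil$, if $\delta<\delta_c$;*
- *(b) $O(K^{-C})$ for any prescribed constant $C$, if $\delta=\delta_c$;*
- *(c) $\exp(-\Omega(K^\kappa\log K))$, if $\delta>\delta_c$.*

The proof is in Section VI-A.

**Theorem 5** (Converse). *For every fixed $\eta>0$, the $t$-peeling decoder satisfies*

- *(a) $\mathbb P_F^*\ge K^{-C}$ for some $C=C(l,t,\delta)$ and all large $K$, if $\delta<\delta_c$;*
- *(b) $\mathbb P_F^*\ge\exp(-O(K^\kappa\log^2K))$, if $t=1$ and $\delta>2/l$;*
- *(c) $\mathbb P_F^*=\Omega\big(K^{-(lt-t-1)}\big)$, if $\delta<1/l$.*

*Proof:* At least $N/(l+1)$ variable nodes have degree at most $l$. Call them light. Add $l$ dummy check nodes and use them to raise the degree of every light node to exactly $l$. There are now $n=R+l$ check nodes, and a core of the padded graph is a core of the original graph.

If $s$ light nodes have the same neighborhood, they form a core. Otherwise the neighborhoods form an $l$-uniform hypergraph with $\Omega(n^{1/\delta})$ distinct edges. In case (a) we have $1/\delta>\beta$, so Theorem 15 below gives a core of bounded size. In case (b), Theorem 2 with $\rho=\Theta(K^\kappa)$ gives a core of size $O(K^\kappa\log K)$. A fixed set of $v\le K/2$ nodes lies in the support with probability at least $(K/2N)^v$. This proves (a) and (b).

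For (c), note that there are at most $n^l$ neighborhoods. We can therefore form $n^l$ disjoint groups, each consisting of $\lfloor N/(2(l+1)n^l)\rfloor\to\infty$ light nodes with a common neighborhood. Sample each variable node independently with probability $K/2N$. A given group has at least $s$ sampled members with probability $\Theta(K^{-s(l-1)})$. By independence, the sample contains a core with probability $\Omega(K^{l-s(l-1)})$, and $s(l-1)-l=lt-t-1$. Except with probability $e^{-\Omega(K)}$, the sample has at most $K$ elements and can be completed at random to a uniform support. ∎

**Corollary 6** (Transition). *Let $\eta>\eta^*$, with $R_0$ and $r$ integers. Then $\mathbb P_F^*$ decays faster than every power of $K$ if and only if $\delta\ge(t+1)/(lt)$.*

### A. Singleton detection

For $t=1$ and $\delta<1/l$, the order $1/K^{l-2}$ in Theorem 1 is the best possible. For every $\delta>1/l$, its exponent can be at least doubled. For $\delta>2/l$, the two theorems together give

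$$\mathbb P_F^*=\exp\left(-K^{\frac{l\delta-2}{\delta(l-2)}+o(1)}\right).$$

### B. The effect of noise

Theorem 4 concerns the oracle-based decoder. With a real bin detector, the probability that some bin test errs must be added. Theorem 5 holds at every SNR, and for any number of rows per bin, provided entries are recovered only from bins with at most $t$ unrecovered non-zeros. It makes no claim about decoders that process several bins jointly.

## VI. Proofs

### A. The expurgated ensemble

In the *independent model*, each variable node chooses one check node per layer, uniformly and independently. Put

$$q_v=(2v/R_0)^{l(v-\lfloor v/s\rfloor)},\qquad \xi=1/\log K .$$

The next lemma combines the local lemma for random injections [13] with the conditional probability bound of [14].

**Lemma 7.** *Suppose that $v_0=o(K)$ and*

$$\sum_{v=s}^{v_0}\binom{N-1}{v-1}q_v\le\xi. \tag{2}$$

*Then $\mathcal G(v_0)$ is non-empty for large $K$, and there is $\lambda=1+o(1)$ with the following property. An event determined by the neighborhoods of $v\le K$ given variable nodes has probability in $\mathcal G(v_0)$ at most $\lambda^v$ times its probability in the independent model. If also $v\le R_0/2$, these nodes form a core with probability at most $q_v$.*

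*Proof:* Let $\lambda_0=(1-\xi)^{-(l+1)}$ and $\lambda=\lambda_0(1-K/N)^{-l}$. Before conditioning, prescribed neighborhoods for $v$ nodes have probability at most $(r/(N-K))^{lv}$. This is $(1-K/N)^{-lv}$ times their probability in the independent model.

A core of size $v$ meets at most $j=\lfloor v/s\rfloor\le v/2$ checks per layer. For $s\le v\le R_0/2$, its probability in the independent model is thus at most

$$\left[\binom{R_0}{j}\left(\frac j{R_0}\right)^v\right]^l\le\left(\frac{ev}{2R_0}\right)^{l(v-j)}\le\lambda^{-v}q_v. \tag{3}$$

The last step uses $l(v-j)\ge v$ and $\lambda\le4/e$.

An *atom* $E$ is an event that specifies all the sockets of some $|E|$ variable nodes. Its *sites* are those nodes and sockets, so it has $(l+1)|E|$ sites. An atom is *bad* if it specifies a core of size at most $v_0$. By (2) and (3), the bad atoms containing a given variable node satisfy

$$\sum_E\lambda_0^{|E|}\Pr(E)\le\xi. \tag{4}$$

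By symmetry (4) also holds for a given socket, since a layer has $N$ sockets and $E$ uses $|E|$ of them.

For a collection $\mathcal S$ of bad atoms, let $A_{\mathcal S}$ be the event that none of them occurs. Suppose that no member of $\mathcal S$ shares a site with $E$. We claim that

$$\Pr(E\cap A_{\mathcal S})\le\Pr(E)\Pr(A_{\mathcal S}). \tag{5}$$

Let $E'$ be any atom on the same variable nodes. In each layer, choose a permutation of the sockets that carries the assignment $E$ to $E'$ and fixes every socket used by neither. Apply it to an outcome in $E\cap A_{\mathcal S}$. Every other variable node either keeps its socket or moves to a socket of $E$, so no member of $\mathcal S$ is created. Hence $\Pr(E\cap A_{\mathcal S})\le\Pr(E'\cap A_{\mathcal S})$, and averaging over $E'$ gives (5).

We now show by induction on $|\mathcal S|$ that $\Pr(A_{\mathcal S})>0$ and that $\Pr(E\mid A_{\mathcal S})\le\lambda_0^{|E|}\Pr(E)$ for every atom $E$. Positivity follows from the induction hypothesis and (4). For the bound, start from the members of $\mathcal S$ that share no site with $E$, and apply (5) to them. Then add the remaining members in at most $(l+1)|E|$ batches, each having a common site. By induction and (4), each batch is avoided with conditional probability at least $1-\xi$. This costs a factor of at most $\lambda_0^{|E|}$.

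Taking $\mathcal S$ to be all bad atoms proves the lemma. ∎

**Lemma 8.** *Let $\eta>\eta^*$ and $\gamma>0$. In the independent model, $K$ given variable nodes contain a core of size at least $\gamma K$ with probability $e^{-\Omega(K)}$.*

*Proof:* We use density evolution [15]. Run $i$ parallel rounds of peeling on these nodes, using only checks that initially have at most $D$ of them as neighbors. Let $Z$ be the number of nodes left. Every core survives this process.

The neighborhood of a node converges to a tree in which each check has $\mathrm{Poisson}(l/\eta)$ further neighbors. Without the degree limit, the root survives with probability at most $z_i^l$, where $z_i$ is the $i$-th iterate of (1) from $z_0=1$. Since $\eta>\eta^*$, we have $z_i\to0$. Choosing first $i$ and then $D$ large gives $\mathbb EZ\le\gamma K/2$ for large $K$.

Changing the checks of one node changes $Z$ by at most a constant depending on $l$, $D$ and $i$. McDiarmid's inequality finishes the proof. ∎

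*Proof of Theorem 4:* We first verify (2). For (a), take $v_0=sk-1$. Write $v=sj+i$ with $1\le j<k$ and $0\le i<s$. The term of (2) indexed by $v$ has order $K$ raised to the power

$$\left(\frac{sj-1}{\delta}-ltj\right)+i\left(\frac1\delta-l\right).$$

The first bracket is negative because $j(s-lt\delta)<1$. The same inequality for $j=1$ gives $l\delta>1$, so the second term is not positive. Thus (2) holds. For (b) we have $s=lt\delta$, and this argument works for every fixed $k$.

For (c), take $v_0=\lfloor cK^\kappa\rfloor$ with $c>0$ small. Since $q_v\le(2v/R_0)^{\beta v}$,

$$\binom{N-1}{v-1}q_v\le\frac vN\left(\frac{e2^\beta Nv^{\beta-1}}{R_0^\beta}\right)^v\le\frac vN2^{-v},$$

and (2) follows.

In each case, Lemmas 7 and 8 bound the failure probability by

$$\sum_{v_0<v\le\gamma K}\left(A(v/K)^{\beta-1}\right)^v+\lambda^Ke^{-\Omega(K)}.$$

Here $A$ is a constant, and $\gamma$ is chosen so that $A\gamma^{\beta-1}\le1/2$ and $\gamma K\le R_0/2$. The last term is $e^{-\Omega(K)}$. For $v_0=sk-1$, the sum is $O(K^{-(\beta-1)sk})$, and $(\beta-1)s=lt-t-1$. In case (c), the terms with $v\le K^{(1+\kappa)/2}$ are $K^{-\Omega(v)}$ and the others are at most $2^{-v}$. ∎

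### B. Small cores in dense hypergraphs

In this subsection $l,s\ge2$ are arbitrary. A core is a non-empty set of edges in which every covered vertex has degree at least $s$. The *codegree* of an $(l-1)$-set is the number of edges containing it.

We count partial cores whose unfinished vertices have degree one, and we finish those vertices by gluing partial cores together. Repeated gluing by the pigeonhole principle was used for even covers in [4]. The difficulty here is that copies glued at a vertex may all use the same edge there, so that its degree does not grow. Lemma 13 shows that if gluing cannot make progress, there is a large family with a single unfinished vertex. Lemma 14 enlarges such a family until it forces a core.

**Definition 9** (Patterns). *A pattern $F$ is a finite $l$-uniform hypergraph whose vertices are labelled as inner vertices, leaves or roots. Inner vertices have degree at least $s$. Leaves and roots have degree one. We write $|F|$ for the number of edges and $b(F)$ for the number of leaves.*

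*An embedding of $F$ in a hypergraph $G$ is a vertex map that takes edges onto edges, and takes distinct edges sharing a vertex to distinct edges. It need not be injective. A family is a set of embeddings that agree on the roots. If $F$ has exactly one leaf, the trunk of an embedding is its restriction to the other vertices.*

To *turn a vertex into roots* is to replace it by a separate root in each edge that contains it. The next lemma is a simple form of the delta-system method [16].

**Lemma 10** (Freezing). *Let $\Phi$ be a family for a pattern with vertex set $V$, and let $B\subseteq V$. There are a set $X\supseteq B$ containing the roots and a subfamily $\Phi^*$ of size at least $c|\Phi|$, where $c=c(s,|V|)>0$, with the following properties. Divide $\Phi^*$ into classes according to the values on $B$.*

- *(i) The members of a class agree on $X$.*
- *(ii) In any union of classes, and for any $p\le s$, at least half of the $p$-tuples $(\phi_1,\dots,\phi_p)$ are apart, meaning that $\phi_i(V\setminus X)\cap\phi_j(V)=\emptyset$ for all $i\ne j$.*

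*Proof:* Let $Q=2s^2|V|^2$. Treat each class of $\Phi$ separately, starting from $X=B$. While some vertex outside $X$ takes one value on more than a $1/Q$ fraction of the class, keep only those members and add the vertex to $X$. Afterwards, keep the classes with the final set $X$ that accounts for the most embeddings. This gives (i) with $c=(2Q)^{-|V|}$.

In any union of the remaining classes, a vertex outside $X$ takes each value with frequency at most $1/Q$. A random tuple therefore fails to be apart with probability at most $s^2|V|^2/Q=1/2$. ∎

We call an edge *frozen* if it is contained in $X$.

**Lemma 11** (Closing). *If $G$ has $n$ vertices and $F$ has a family of more than $n^{b(F)}/c$ embeddings in $G$, then $G$ has a core with at most $s|F|$ edges.*

*Proof:* Apply Lemma 10 with $B$ the set of leaves. Some class has two members, so $X\ne V$. Choose $\phi_1,\dots,\phi_s$ apart in this class, and take all their images of non-frozen edges.

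Consider a vertex $w$ of a non-frozen edge $f$. If $w\notin X$, then $w$ is inner and none of its edges is frozen, so each $\phi_i(w)$ has degree at least $s$. If $w\in X$, its common image lies in the $s$ distinct edges $\phi_1(f),\dots,\phi_s(f)$. ∎

Fix $0<\varepsilon\le1$, and put

$$a=\beta+\varepsilon,\qquad u=\frac{\varepsilon}{l-1},\qquad \omega=1-\frac2s+u .$$

**Definition 12.** *A sequence of $l$-uniform hypergraphs on $n\to\infty$ vertices is core-avoiding if they have $\Omega(n^a)$ edges and the size of their smallest core tends to infinity. For $l=2$ we also require maximum degree at most $2n^\omega$.*

*The statement $\mathsf P(\tau)$ says that every core-avoiding sequence has a subsequence on which some fixed one-leaf pattern has a family with $\Omega(n^\tau)$ distinct trunks.*

Subsequences and spanning subhypergraphs with $\Omega(n^a)$ edges remain core-avoiding. We pass to subsequences whenever a choice among finitely many options has to be independent of $n$. By Lemma 11, in a core-avoiding sequence,

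$$\text{a fixed pattern } F \text{ with a family of size }\Omega(n^h)\text{ satisfies } h\le b(F). \tag{6}$$

**Lemma 13.** *$\mathsf P(u/4)$ holds.*

*Proof:* Suppose that some core-avoiding sequence violates it. Then for every fixed one-leaf pattern and all large $n$,

$$\text{every family has fewer than } n^{u/4}\text{ trunks}. \tag{7}$$

*Step 1: bounding the codegrees.* We may assume that all codegrees are at most $2n^\omega$. For $l=2$ this is part of Definition 12.

For $l\ge3$, call an $(l-1)$-set heavy if its codegree exceeds $n^\omega$, and suppose that half of the edges contain a heavy set. There are then $\Omega(n^{a+(s-2)\omega})$ ways to choose a heavy set and $s-1$ distinct vertices extending it to edges. Some choice of these $s-1$ vertices serves $\Omega(n^{a+(s-2)\omega-(s-1)})$ heavy sets. The exponent is at least

$$3-\frac3s+\varepsilon+\frac{(s-2)^2}{s}-(s-1)=\varepsilon+\frac1s .$$

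This contradicts (7) for the pattern of $s$ edges through $l-1$ common inner vertices, with $s-1$ roots and one leaf. So we can delete all edges that contain a heavy set.

*Step 2: the quantity to be increased.* Put

$$\mu=\frac\varepsilon4,\qquad \zeta=\frac u{20},\qquad L=\left\lceil\frac2{\mu\zeta}\right\rceil,\qquad g=8L,\qquad \theta=(2sl)^{-g}.$$

Distances and cycles in a pattern refer to its vertex–edge incidence graph. Call a pattern *sparse* if it has no cycle of length at most $g$ and all its vertex degrees are less than $2s$. The degree condition can always be restored by splitting an inner vertex into several, each of degree between $s$ and $2s-1$. Splitting creates no shorter cycle, and it preserves $|F|$, $b(F)$ and the size of the family.

Say that $\rho$ is *attained* if some sparse pattern $F$ with $b(F)\ge1$ has a family of size $\Omega(n^h)$, where

$$h\ge\mu|F|+\rho\,b(F). \tag{8}$$

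The star of $s$ edges through one inner vertex has $s(l-1)$ leaves. By convexity it has $\Omega(n^{sa-s+1})$ embeddings. Hence $\rho_0=1-1/s+3u/4$ is attained.

We show that if $\rho\ge\rho_0$ is attained, then so is $\rho+\zeta u\theta/s$. After finitely many steps, this contradicts (6).

Let $F$ satisfy (8), and write $b=b(F)$. Greedily choose a set $B$ of at least $\theta b$ leaves at pairwise distance greater than $g$. Apply Lemma 10 to obtain $X$ and $\Phi^*$. We will construct a pattern $F'$ with no cycle of length at most $g$, with $b(F')\le sb$, and with a family of size $\Omega(n^{h'})$, such that

$$\Delta:=h'-\mu|F'|-\rho\,b(F')\ge\zeta u|B|. \tag{9}$$

This suffices. It gives $h'>0$, so $b(F')\ge1$ by (6), and we have $|B|\ge\theta b(F')/s$.

*Step 3: gluing preserves the girth.* For some of the leaves $v\in B$, choose a piece that is either $v$ itself or a connected subhypergraph with at most $L$ edges containing $v$. Each piece lies within distance $2L$ of its leaf, so the pieces are disjoint. Take several copies of $F$ and identify them along the pieces.

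A cycle within one copy has length greater than $g$. Any other cycle makes at least two excursions outside the pieces. An excursion either joins two different pieces, or closes to a cycle of $F$ through a path of length at most $4L$ in one piece. In both cases its length exceeds $g-4L$. The whole cycle is therefore longer than $2g-8L=g$.

*Step 4: constructing $F'$.* There are three cases.

*Case 1: the set $B_1$ of leaves in $B$ whose edge is not frozen has size at least $\zeta|B|$.* Glue $s$ copies of $F$ at the vertices of $B_1$, which become inner. The embeddings in $\Phi^*$ with given values on $B_1$ form a union of classes. By convexity and Lemma 10(ii), there are $\Omega(n^{sh-(s-1)|B_1|})$ tuples of $s$ embeddings that agree on $B_1$ and are apart.

Each such tuple is an embedding of $F'$, because the $s$ edges at a glued vertex have distinct images. Since $|F'|=s|F|$ and $b(F')=s(b-|B_1|)$,

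$$\Delta\ge(s\rho-s+1)|B_1|\ge\zeta u|B|.$$

*Case 2: there are at least $2|B|/\mu$ frozen edges.* Keep only the largest class, so that $h'=h-|B|$. Delete the frozen edges and turn the vertices of $X$ into roots. Vertices outside $X$ keep all their edges, distinct embeddings remain distinct, and no leaf is created. Hence $\Delta\ge-|B|+2|B|=|B|$.

*Case 3: neither of the above holds.* Call $v\in B$ *good* if its edge is frozen and its connected component $C_v$ of frozen edges has fewer than $L$ edges. Each leaf of $B$ in a larger component lies in a connected set of $L$ frozen edges, and these sets are disjoint. There are thus at most $2|B|/(\mu L)\le\zeta|B|$ such leaves. So at least $(1-2\zeta)|B|$ leaves are good.

For good $v$, the component $C_v$ is a tree, by the girth condition. Define $J_v\subseteq C_v$ as follows. Start with the edge at $v$. Whenever an inner vertex of $J_v$ has only frozen edges, add all its edges. Call an inner vertex of $J_v$ a *port* if it has a non-frozen edge. Since $C_v$ is a tree and the growth stops at ports, each port lies in exactly one edge of $J_v$. Every other vertex of $J_v$ has all its edges in $J_v$.

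Glue *two* copies of $F$ along the components $C_v$ of the good leaves. Then delete the edges and the non-port vertices of every $J_v$. A port loses one edge and gains a second copy of at least one non-frozen edge. No other surviving vertex loses an edge, and surviving leaves and roots keep degree one. The result $F'$ is therefore a pattern. If $J_v$ has $b_v$ leaves, then

$$|F'|\le2|F|,\qquad b(F')\le2b-2\sum_{v\text{ good}}b_v .$$

There are $\Omega(n^{2h-|B|})$ pairs of embeddings that lie in a common class and are apart. Each gives an embedding of $F'$. We must bound how many pairs give the same one.

Given the embedding of $F'$, it is enough to specify the images of the good leaves. These complete the values on $B$, which determine the values on $X$ and hence on all deleted vertices.

- If $b_v\ge2$, the leaf $v$ has at most $n$ possible images. Put $x_v=1$.
- If $b_v=1$, then $J_v$ with its ports regarded as roots is a one-leaf pattern, and the images of its roots are known. By (7) and Step 1, $v$ has at most $2n^{\omega+u/4}$ possible images. Put $x_v=\omega+u/4$.

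We may thus take $h'=2h-|B|-\sum_{v\text{ good}}x_v$. In both situations, $\rho\ge\rho_0$ gives $2\rho b_v-x_v\ge1+u/4$. Consequently

$$\Delta\ge-|B|+(1-2\zeta)\left(1+\frac u4\right)|B|\ge\frac u8|B|\ge\zeta u|B| .$$

This proves (9) in all three cases. ∎

**Lemma 14** (Amplification). *For $\tau>0$, $\mathsf P(\tau)$ implies $\mathsf P(\tau+s\varepsilon)$.*

*Proof:* Take a core-avoiding sequence, and let $m$ be its number of edges. Repeatedly delete all edges through an $(l-1)$-set whose codegree is less than $m/(2n^{l-1})$. At least half of the edges survive. In the resulting hypergraph $G$, every non-zero codegree is $\Omega(n^{a-l+1})$.

There is a constant $C$ such that, for large $n$, every subhypergraph with at least half the edges of $G$ carries a one-leaf pattern on at most $C$ vertices and a family with at least $n^\tau/C$ trunks. Otherwise, counterexamples for $C=1,2,\dots$ would form a core-avoiding sequence violating $\mathsf P(\tau)$.

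Choose from such a family $\lceil n^\tau/C\rceil$ embeddings with distinct trunks. Set aside the $O(n^\tau)$ edges they use, and repeat while half of the edges remain. This produces $\Omega(n^{a-\tau})$ families on pairwise disjoint sets of edges. Apply Lemma 10 to each with $B=\emptyset$. After keeping a constant fraction of the families, we may assume that all have the same pattern $F$, with vertex set $V$, and the same set $X$.

Let $w$ be the leaf of $F$, and let $U$ consist of the other vertices of its edge. If $w\in X$, regard $w$ as a root. If $U\subseteq X$, delete $w$ with its edge and turn the vertices of $U$ into roots. Either operation would give a pattern with no leaves and a family of size $\Omega(n^\tau)$, contrary to (6). So $w\notin X$ and $U\not\subseteq X$. Every non-frozen edge therefore meets

$$Y=V\setminus(X\cup\{w\}).$$

Form $F'$ from $s$ copies of the non-frozen edges of $F$, identified along $X$. The identified vertices have degree at least $s$, and we declare them inner. Declare the first $s-1$ copies of $w$ to be roots, and keep the last as the only leaf.

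Each of our families contains $\Omega(n^{s\tau})$ tuples $(\phi_1,\dots,\phi_s)$ that are apart. For each $j<s$, either keep $\phi_j(w)$, or move it to a vertex outside $\bigcup_i\phi_i(V)$ that extends $\phi_j(U)$ to an edge of $G$. If $\phi_j(U)$ has codegree $d$, this leaves at least $\max(1,d-s|V|)=\Omega(n^{a-l+1})$ choices.

Every outcome is an embedding of $F'$. Within one copy, adjacent edges still have distinct images. Edges from different copies have distinct images because the image of an edge in copy $j$ meets $\phi_j(Y)$, which all other copies avoid.

These embeddings have distinct trunks. Within one original family, this holds because its trunks are distinct and agree on $X$. For different families, note that a vertex of $Y$ is inner and so lies in an edge not containing $w$. The image of that edge identifies the family.

Finally, fix the most popular images of the $s-1$ roots, at a cost of a factor $n^{s-1}$. We obtain a family with $\Omega(n^{\tau'})$ trunks, where

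$$\tau'=(a-\tau)+s\tau+(s-1)(a-l+1)-(s-1)=(s-1)\tau+s\varepsilon\ge\tau+s\varepsilon .$$

∎

**Theorem 15** (Small cores). *For all integers $l,s\ge2$ and every $\varepsilon_0>0$, there is a constant $C$ such that, for all large $n$, every $l$-uniform hypergraph with $n$ vertices and at least $n^{l(1-1/s)+\varepsilon_0}$ edges has an $s$-core with at most $C$ edges.*

*Proof:* Suppose not. Then there is a sequence of such hypergraphs with $n\to\infty$ whose smallest core size tends to infinity. Put $\varepsilon=\min(\varepsilon_0,1)/2$. For $l\ge3$, this sequence is core-avoiding.

For $l=2$ we first regularize, following Erdős and Simonovits [17]. Pass to a subgraph with $n'$ vertices and $m'$ edges that maximizes $m'/n'^a$. This ratio tends to infinity, and hence so does $n'$. For a constant $D$, let $W$ be the set of vertices of degree greater than $Dm'/n'$, so that $|W|\le2n'/D$. Partition the vertices into $D$ blocks of size at most $2n'/D$.

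Every edge meeting $W$ lies in the union of $W$ and one block. By maximality there are at most $D(4/D)^am'$ such edges. Since $a>1$, this is at most $m'/2$ for large $D$. Delete them, and greedily partition the remaining edges into at most $2Dm'/n'$ matchings. The $\lceil n'^{a-1}\rceil$ largest matchings together have $\Omega(n'^a)$ edges and maximum degree at most $2n'^{a-1}=2n'^\omega$. So we again have a core-avoiding sequence.

Lemma 13 and finitely many applications of Lemma 14 give $\mathsf P(2)$. A one-leaf pattern then has a family of size $\Omega(n^2)$, which contradicts (6). ∎

The exponent $l(1-1/s)$ cannot be lowered. For $(l,s)\ne(2,2)$ and any fixed $v_0$, the proof of Theorem 4(b) gives $\Omega(n^{l(1-1/s)})$ edges with no core of size at most $v_0$. For $(l,s)=(2,2)$, a tree does the same.

## VII. Numerical Examples

The table lists $\delta_c$ for small parameters.

| | $t=1$ | $t=2$ | $t=3$ | $t=4$ |
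|---|---|---|---|---|
| $l=2$ | – | $3/4$ | $2/3$ | $5/8$ |
| $l=3$ | $2/3$ | $1/2$ | $4/9$ | $5/12$ |
| $l=4$ | $1/2$ | $3/8$ | $1/3$ | $5/16$ |

The simulations of [1] use $l=4$ and $t=1$, where Theorem 1 gives $O(K^{-2})$. This order is optimal for $\delta<1/4$. Theorem 4 improves it to $O(K^{-4})$ at $\delta=1/3$ and to $O(K^{-6})$ at $\delta=2/5$. At $\delta=2/3$, the optimum is $\exp(-K^{1/2+o(1)})$. These are asymptotic statements, and we report no simulations.

## VIII. Extensions

The results depend only on the graph and the peeling rule. They therefore apply also to the quantitative group testing decoder of [3], in which a BCH code plays the role of the oracle.

Two questions remain open. First, for $1/l\le\delta<\delta_c$ we prove that the optimal decay is polynomial, but we do not determine its exponent. The constant supplied by Theorem 15 is very large. Second, for $\delta>\delta_c$ we prove that $\kappa$ is optimal only when $t=1$. For $t\ge2$, this would follow from a version of Theorem 15 that finds cores of size $n^{\kappa+o(1)}$ below the critical density.
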